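# Sharp limits on computing the relaxation range of the modulus-based iteration for horizontal complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Liu, Zheng and Lu gave an interval of convergent parameters for the relaxation modulus-based matrix splitting method and suggested that it might be enlarged. We determine how far this is possible in the worst case. Consider horizontal linear complementarity problems with matrices $I-P$ and $I+P$, where $P$ has zero diagonal and $\|P\|_\infty\le\rho<1$, solved with the Jacobi or Gauss–Seidel splitting and parameter matrix $I$. Their theorem allows relaxation parameters below $2/(1+\rho)$, which approximates the true global convergence threshold, capped at 2, within the factor $1+\rho$. We prove, for every rational $\rho\in(0,1)$, that no algorithm achieves a smaller factor, whatever its running time. This holds for both constant and step-dependent over-relaxation. The same gap is NP-hard to detect when failure must take the form of an attracting 2-cycle. Consequently, for $\rho$ close enough to 1, it is NP-hard to select a constant parameter attaining a fraction $1/2+\varepsilon$ of the optimal convergence rate.

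**Keywords:** horizontal complementarity problem; modulus-based method; relaxation; inapproximability

## 1. Introduction

For $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a function $\phi$, the horizontal nonlinear complementarity problem (HNCP) asks for $z,r\in\mathbb R^n$ with

$$Az+q+\phi(z,r)=Br,\qquad \min\{z,r\}=0. \tag{1.1}$$

The case $\phi=0$ is the horizontal linear complementarity problem (HLCP).

Bai's modulus-based matrix splitting iteration [2] was extended to the HLCP and the HNCP by Mezzadri and Galligani [3, 4]. Relaxed versions were studied for linear complementarity problems in [5], for the HLCP in [6, 7], and for the HNCP by Tian, Liu, Zheng and Lu [1]. Recent developments can be found in [8, 9]. These works give sufficient conditions for convergence. The upper bound on the relaxation parameter in [1, Theorem 3.8] has the form $2/(1+\rho)$, familiar from chaotic relaxation [10]. In [1] it is also computed and used to cap an adaptive parameter. The capped method was usually slower than the uncapped one, which led the authors to suggest that the bound could be improved.

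For a linear iteration, the exact range of constant parameters can be computed from eigenvalues. We show that the modulus operation changes this completely. Our results concern a class of HLCPs satisfying the hypotheses of [1, Theorem 3.8], so they also limit what can be done for the HNCP.

- For every rational $\rho\in(0,1)$, no algorithm distinguishes a threshold at most $2/(1+\rho)+\varepsilon$ from a threshold at least $2-\varepsilon$. Thus the bound of [1] has the best worst-case approximation factor of any computable bound on this class.
- The same distinction is NP-hard even when, in the unfavorable case, every parameter in the disputed interval produces an attracting 2-cycle.
- For $\rho$ close enough to 1, it is NP-hard to choose a constant parameter whose asymptotic rate is at least $1/2+\varepsilon$ times the optimal one.

The closest earlier results are those of Blondel et al. [11, 12], who proved that global convergence of saturated linear and piecewise affine systems is undecidable. See also [13], and see [14] for the hardness of maximizing ReLU networks. Those results concern arbitrary maps. Our maps are contractions with a prescribed constant, and their behavior must be controlled for all over-relaxation sequences up to nearly 2. From [11, 12] we take the idea of reducing from Hooper's theorem [15]. We also use the affine coding of Turing machines [16], reversible computation [17], simulation by clocked slow dynamics [18], and Håstad's theorem [19].

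Throughout, $e=(1,\dots,1)^T$ and $\xi^+=\max\{\xi,0\}$. Absolute values and inequalities are entrywise. The letter $C$ denotes constants that may differ from place to place.

Section 2 recalls the method and defines the thresholds. Section 3 proves the sharp limit on computing them. Section 4 treats attracting cycles and parameter selection, and Section 5 concludes.

## 2. The relaxation method

Take splittings $A=M_A-N_A$ and $B=M_B-N_B$, a positive diagonal matrix $\Omega$, and $\gamma>0$.

**Method 2.1** ([1]). *Given $x^{(1)}$, repeat the following for $k=1,2,\dots$.*

1) *Set $z^{(k)}=(|x^{(k)}|+x^{(k)})/\gamma$ and $r^{(k)}=\Omega(|x^{(k)}|-x^{(k)})/\gamma$.*
2) *Solve $(M_B\Omega+M_A)x^{(k+\frac12)}=(N_B\Omega+N_A)x^{(k)}+(B\Omega-A)|x^{(k)}|-\gamma(q+\phi(z^{(k)},r^{(k)}))$.*
3) *Set $x^{(k+1)}=\lambda^{(k)}x^{(k+\frac12)}+(1-\lambda^{(k)})x^{(k)}$.*

For $0<\rho<1$, let $\mathcal C_\rho$ be the class of problems (1.1), of any order and with rational data, such that

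$$A=I-P,\quad B=I+P,\quad \phi=0,\quad \operatorname{diag}P=0,\quad \|P\|_\infty\le\rho .$$

We use $\Omega=I$, $\gamma=1$, and the Jacobi or Gauss–Seidel splitting. In both cases $M_A+M_B=2I$, so Method 2.1 reads

$$x^{(k+1)}=(1-\lambda^{(k)})x^{(k)}+\lambda^{(k)}\big(P|x^{(k)}|-q/2\big). \tag{2.1}$$

Case (I) of [1, Theorem 3.8] applies with the scaling matrix $D=I$ and gives the upper bound $2/(1+\|P\|_\infty)$. This can also be seen directly, since a step of (2.1) has Lipschitz constant at most $|1-\lambda^{(k)}|+\lambda^{(k)}\|P\|_\infty$. In particular, there is a unique fixed point $x^*$.

Let $\lambda_c^*$ be the supremum of those $\Lambda\in[1,2)$ such that (2.1) converges from every initial vector for every constant parameter in $[1,\Lambda]$. Define $\lambda_v^*$ in the same way, using all parameter sequences in $[1,\Lambda]$. Then

$$\frac2{1+\rho}\le\lambda_v^*\le\lambda_c^*\le2. \tag{2.2}$$

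**Remark 2.2.** The cap at 2 is natural. If $x^*$ has no zero entry, the Jacobian of a step at $x^*$ has trace $n(1-\lambda)$, so $x^*$ is unstable for $\lambda>2$. The accelerated overrelaxation splittings in [1, (2.2)] have $M_A+M_B=2I/\alpha$ on $\mathcal C_\rho$. They give (2.1) with $\alpha\lambda^{(k)}$ in place of $\lambda^{(k)}$.

## 3. Convergence analysis

Fix rational numbers with

$$0<\rho<1,\qquad \frac2{1+\rho}<\lambda_0<\bar\lambda<2. \tag{3.1}$$

Put $\mu=2/\lambda_0-1\in(0,\rho)$ and $g=\bar\lambda/(2-\bar\lambda)>1$. Then

$$1-\lambda_0-\lambda_0\mu=-1,\qquad |1-\lambda|g+\lambda\le g\quad(0<\lambda\le\bar\lambda). \tag{3.2}$$

A *network* is a map written as $G(w)=V|Ww+b|+b'$ with rational data. Its *weight matrix* is $|V||W|$. Our basic networks are

$$m(a,\xi)=\tfrac12(|a+\xi|-|a-\xi|)=\operatorname{sgn}(a\xi)\min\{|a|,|\xi|\},\qquad \sigma(\xi)=m(1,\xi).$$

They have weight 1 in each argument and are applied entrywise to vectors $\xi$. A *profile* is a bounded continuous piecewise linear function on $\mathbb R$ with finitely many pieces and rational data. It is a constant plus a linear combination of functions $|\xi-\xi_i|$, so a profile of a linear form is a network.

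For a network from a space to itself, we study

$$w^{(k+1)}=(1-\lambda^{(k)})w^{(k)}+\lambda^{(k)}G(w^{(k)}). \tag{3.3}$$

Let $\mathcal I\subset(0,\bar\lambda]$ be compact. A *trajectory over $\mathcal I$* is a bounded solution of (3.3), indexed by all $k\in\mathbb Z$, with $\lambda^{(k)}\in\mathcal I$. For every trajectory, coordinate $i$ and constant $\xi$,

$$\sup_k|w_i^{(k)}-\xi|\le g\sup_k|G_i(w^{(k)})-\xi|. \tag{3.4}$$

Indeed, by (3.2), any excess of $|w_i^{(k)}-\xi|$ over the right side shrinks at each step by a factor at most $\max_{\mathcal I}|1-\lambda|<1$. It remains bounded as $k\to-\infty$, so it is zero.

Any sequence of time shifts of a trajectory has a subsequence converging pointwise, together with its parameters, to a trajectory. We call this a *limit of shifts*. A network is *tame* if its coordinates can be ordered so that $|G_i(w)|\le C(1+\sum_{j<i}|w_j|)$.

A Turing machine is *immortal* if it runs forever from some state and some two-sided infinite tape. Otherwise it is *mortal*.

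**Lemma 3.3** ([15]). *No algorithm decides whether a given Turing machine is immortal.*

**Lemma 3.4.** *Let $G$ be a tame network with $G(0)=0$, and let $d>0$ be rational with $|V||W|d\le\rho d$. For fixed $\bar\lambda$, one can compute in polynomial time a problem in $\mathcal C_\rho$ and an affine map $\iota$ with the following properties.*

*(a) The map $\iota$ sends solutions of (3.3) to solutions of (2.1). Its entries include a positive multiple of every nonconstant entry of $Ww+b$.*

*(b) Let $x^{(k)}$ solve (2.1) with parameters in $\mathcal I$, and put $\theta=\max_{\lambda\in\mathcal I}\max\{\lambda/2,1-\lambda/2\}<1$. Every $w^{(1)}$ extends to a sequence $w^{(k)}$ for which both $x^{(k)}-\iota(w^{(k)})$ and the defect in (3.3) are $O(\theta^k\|x^{(1)}-\iota(w^{(1)})\|)$.*

*(c) If zero is the only trajectory over $\mathcal I$, then (2.1) converges from every initial vector for all parameter sequences in $\mathcal I$.*

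*Proof.* Absorb the zero rows of $W$ into $b'$. Rescale the other rows of $(W,b)$, and inversely the columns of $V$, so that $|W|d=e$. Then

$$|WV|e\le|W||V||W|d\le\rho e.$$

Set $\tilde G(\xi)=W(V|\xi|+b')+b$, and take an integer $K\ge2g+1$. For $x$ consisting of blocks $x_1,\dots,x_K$, define the $i$-th block of $P|x|-q/2$ to be

$$\frac1{K-1}\sum_{j\ne i}\tilde G(x_j).$$

This problem lies in $\mathcal C_\rho$, and $\iota(w)=(Ww+b,\dots,Ww+b)$ satisfies (a).

A step multiplies $\|x_i-x_j\|_\infty$ by at most $|1-\lambda|+\lambda/(2g)\le\theta$. Define

$$w^{(k+1)}=(1-\lambda^{(k)})w^{(k)}+\lambda^{(k)}\Big(\frac1K\sum_jV|x_j^{(k)}|+b'\Big).$$

Then $\frac1K\sum_jx_j^{(k)}-Ww^{(k)}-b$ is multiplied by $1-\lambda^{(k)}$ at each step. These two facts give (b).

By tameness, the coordinates of $w^{(k)}$ are bounded, one after another. If $w^{(k)}\not\to0$, a suitable limit of its shifts is a nonzero trajectory, because the defect tends to zero. This proves (c). □

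**Lemma 3.5.** *Given $L$ and rational $\epsilon,\delta>0$, one can compute an even network $\psi:\mathbb R^L\to[0,1]$ such that $\psi(0)=0$ and $\psi(s)\ge1-\delta$ whenever $\|s\|_\infty\ge\epsilon$.*

*Proof.* Take an integer $N\ge L/\delta$ and put

$$\psi(s)=\frac1N\sum_{i=1}^N\min\Big\{1,\;C\Big|\sum_{j=1}^Li^js_j\Big|\Big\}.$$

Any $L$ of the linear forms are independent. Hence, for a computable $C$, fewer than $L$ terms are below 1 when $\|s\|_\infty\ge\epsilon$. □

**Lemma 3.6.** *From a Turing machine one can compute a set $U=\prod_iU_i\subset\mathbb R^7$ and maps $S_1,S_2,S_3:\mathbb R^7\to\mathbb R^7$ with the following properties.*

*(a) Each $U_i$ is a finite union of compact rational intervals, possibly single points.*

*(b) Each component of $S_i$ is a rational linear combination of terms $\sigma(\ell(y))$, with rational linear forms $\ell$. The map $S_i$ depends only on coordinates that $I+S_i$ leaves unchanged.*

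*(c) The map $F=(I+S_3)\circ(I+S_2)\circ(I+S_1)$ has an infinite forward orbit in $U$ if and only if the machine is immortal.*

*Proof.* Let the symbols be $0,\dots,\nu-1$, and put $\pi_j(\xi)=(\xi+2j)/(2\nu)$. The intervals $\pi_j([0,1])\subset[0,1]$ are disjoint. Code a half-tape $j_1j_2\dots$ by $\sum_l2j_l(2\nu)^{-l}$. Include the direction of the last move in the state, and number the states by integers.

A configuration in state $i$ is coded by $(2i+\xi_1,\xi_2)$. Here $\xi_1$ codes the half-tape that begins at the scanned cell and runs in the direction of the last move, and $\xi_2$ codes the rest. An instruction reading $j$ and writing $j'$ updates the state and replaces $(\xi_1,\xi_2)$ by

$$(\pi_j^{-1}\xi_1,\ \pi_{j'}\xi_2)\qquad\text{or}\qquad(\xi_2,\ \pi_{j'}\pi_j^{-1}\xi_1),$$

according as the direction is kept or reversed. It is therefore an invertible affine map on $(2i+\pi_j([0,1]))\times[0,1]$.

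Number the instructions $l=0,\dots,\nu'-1$. Add a third coordinate in $[0,1]$, on which instruction $l$ acts by $\xi_3\mapsto(\xi_3+2l)/(2\nu')$. This defines an injective piecewise affine map $f$ on a union $U'$ of boxes. The boxes are separated by the first coordinate, and their images by the third.

An immortal configuration gives an infinite orbit in $U'$. Conversely, given such an orbit, assign to each visited cell the symbol read at its first visit. Later visits read the symbol last written, since the intervals $\pi_j([0,1])$ are disjoint and $\pi_j^{-1}$ undoes $\pi_j$. This yields an immortal configuration.

Write $y=(y_0,y',y'')\in\mathbb R\times\mathbb R^3\times\mathbb R^3$ and $U=\{1\}\times U'\times\{0\}$. Use

$$S_1=(0,0,f(y')),\qquad S_2=(0,y''-f^{-1}(y''),0),\qquad S_3=(0,0,-y').$$

For $\xi\in U'$, the three steps are

$$(1,\xi,0)\mapsto(1,\xi,f(\xi))\mapsto(1,f(\xi),f(\xi))\mapsto(1,f(\xi),0). \tag{3.5}$$

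It remains to express these formulas in the form (b) on the sets where they are used. Each component of $f$ or $f^{-1}$ is an affine function plus terms $\ell\cdot\mathbf 1_{\{\ell'>0\}}$. Here $\ell,\ell'$ are affine and $\ell'$ has no zero on the compact domain. For large $C$, such a term equals $(C\ell'+\ell)^+-(C\ell')^+$. For $|\xi|\le C'$,

$$\xi=C'\sigma(\xi/C'),\qquad \xi^+=C'\sigma(\xi/C'-1)+C'.$$

Finally, replace constants inside $\sigma$ by multiples of $y_0$, and the other constants by multiples of $\sigma(y_0)$. □

**Theorem 3.7.** *Assume (3.1). From a Turing machine one can compute a problem in $\mathcal C_\rho$ such that:*

*(I) if the machine is mortal, Method 2.1 converges from every initial vector for every parameter sequence in $[1,\bar\lambda]$;*

*(II) if the machine is immortal, Method 2.1 with $\lambda^{(k)}\equiv\lambda_0$ fails to converge from some initial vector.*

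*Proof.* We construct a network and apply Lemma 3.4. The idea is as follows. A ring of variables $s$ oscillates, and cannot restart once it has stopped. While it oscillates, it enables a simulation of the machine that is exact at $\lambda_0$. Deviations from an exact run accumulate monotonically in a quotient $v/u$. The ring can survive only if these deviations die out.

**Step 1: The ring and the simulation.** Take $U,S_i,F$ from Lemma 3.6, and let $Y\ge2$ bound the absolute values of all coordinates in (3.5). Choose $L\ge3$ with $4^{1/L}\mu<\rho$. Take $\psi$ from Lemma 3.5 with $\epsilon=\frac12g^{1-L}$ and $\delta=1/(2g)$. The profile $\omega(\xi)=2\sigma(\xi)-\sigma(2\xi)$ has weight 4, vanishes on $[-\frac12,\frac12]$, and fixes $\pm1$.

We index the components of $G$ by the names of the variables. Set

$$G_{s_1}=-\mu\,m(p',s_L),\quad G_{s_2}=-\mu\,\omega(s_1),\quad G_{s_j}=-\mu\,\sigma(s_{j-1})\ \ (3\le j\le L),\quad G_a=2Y\psi(s).$$

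The component $G_{p'}$ is defined in Step 2.

Let $T$ be a multiple of 12. The rotation $R_*$ through the angle $\pi+2\pi/T$ has order $T$. Choose one of its orbits on the unit circle with distinct nonzero first coordinates. Let $R$ and $\hat t(j)$, $j\in\mathbb Z/T\mathbb Z$, be rational approximations to $R_*$ and this orbit. Let $\hat c_0(j)$ be the indicator of $j=0$. For $i=1,2,3$, let $\hat c_i(j)$ be the indicator of $(i-1)T/3\le j<iT/3$.

By linear interpolation, extended by constants, define profiles $\zeta:\mathbb R\to\mathbb R^2$ and $\zeta_0,\dots,\zeta_3$ that vanish at 0 and satisfy

$$\lambda_0\zeta(\hat t_1(j))=\hat t(j+1)-R\hat t(j),\qquad \lambda_0\zeta_i(\hat t_1(j))=\hat c_i(j+1)+(\lambda_0-1)\hat c_i(j).$$

Let $S_i[c]$ denote $S_i$ with $\sigma$ replaced by $m(c,\cdot)$, so that $S_i[1]=S_i$ and $S_i[0]=0$. Set

$$\begin{aligned}
G_t&=\lambda_0^{-1}\big(R+(\lambda_0-1)I\big)\,m(a,t)+\zeta(t_1),\\
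G_{c_i}&=\zeta_i(t_1)\qquad(0\le i\le3),\\
G_y&=-\mu\,m(a,y)-\frac3{T\lambda_0}\sum_{i=1}^3S_i[c_i](y).
\end{aligned}$$

As $T\to\infty$, we have $\lambda_0^{-1}(R_*+(\lambda_0-1)I)\to-\mu I$. For fixed $T$, the weight of $\zeta$ tends to zero as the approximations improve, since its values tend to zero while its nodes stay apart. We can therefore choose $T$, and then the approximations, so that:

- the diagonal weight blocks of $t$ and $y$ have row sums below $\rho$;
- each component of $\zeta$ has Lipschitz constant below $1/g$;
- $\|\hat t(j)\|_\infty\le2$ for all $j$.

Suppose that $\lambda^{(k)}\equiv\lambda_0$ and $a^{(k)}\ge Y$. If $t^{(0)}=\hat t(0)$, then $t^{(k)}=\hat t(k)$, and $c^{(k)}-\hat c(k)$ is multiplied by $1-\lambda_0$ at each step. When $c^{(k)}=\hat c(k)$ and $\|y\|_\infty\le Y$, a step in the $i$-th third of the period sends $y$ to $-(y+\frac3TS_i(y))$. Since $S_i$ is odd and satisfies Lemma 3.6(b), the vector $(-1)^ky^{(k)}$ moves along the segments joining the points in (3.5). As $T$ is even,

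$$y^{(0)}\in U\quad\Longrightarrow\quad y^{(T)}=F(y^{(0)})\ \text{ and }\ \|y^{(k)}\|_\infty\le Y\quad(0\le k\le T). \tag{3.6}$$

**Step 2: Recording deviations.** Set $G_u=-\mu\,m(a,u)$. Apply (3.4) first to $a,c$ and then to $t,y,u$. This gives a computable $Z\ge Y$ bounding $t,c,y,u$ on every trajectory, regardless of the components still to be defined.

Choose a rational $\vartheta$ such that $t_1+\vartheta t_2$ is injective on the grid $\{\hat t_1(j)\}_j\times\{\hat t_2(j)\}_j$. Consider the tests

$$t_1\in\{\hat t_1(j)\}_j,\qquad t_2\in\{\hat t_2(j)\}_j,\qquad t_1+\vartheta t_2\in\{\hat t_1(j)+\vartheta\hat t_2(j)\}_j,$$
$$y_i+3Zc_0\in[-Z,Z]\cup(3Z+U_i)\qquad\text{for each coordinate }i.$$

The first three say that $t$ is one of the points $\hat t(j)$. For $\|y\|_\infty\le Z$, the others hold automatically when $c_0=0$, and say that $y\in U$ when $c_0=1$.

Write the tests as $\ell_i\in X_i$, with linear forms $\ell_i$. Let $Z'$ bound all $|\ell_i|$ when the variables are bounded by $Z$. Choose profiles $\beta_i$ with

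$$\beta_i(\xi+3Z'j)=j\operatorname{dist}(\xi,X_i)\qquad(|\xi|\le Z',\ j=-1,0,1).$$

Let $\Delta(u)=\operatorname{dist}(u,\{-1,0,1\})$, and let $\beta$ be a profile equal to $\operatorname{sgn}(u)\Delta(u)$ on $[-Z,Z]$. Put

$$E=\sum_i\beta_i(\ell_i+3Z'u)+(C+1)\beta(u),$$

where $C$ is a Lipschitz constant of the sum with respect to $u$. Suppose that $t,c,y,u$ are bounded by $Z$. Comparing $u$ with a nearest point of $\{-1,0,1\}$ gives

$$\operatorname{sgn}(u)E\ge\Delta(u). \tag{3.7}$$

Moreover, $E=0$ when $u=0$. When $|u|=1$, we have $E=0$ exactly if all tests hold.

Complete the network by

$$G_v=-\mu\,m(a,v)-E,\qquad G_p=\tfrac12(|u+v|+|u-v|)-|v|=(|u|-|v|)^+,$$
$$G_{h_1}=-\mu\,m(p,u),\qquad G_{h_j}=-\mu\,\sigma(h_{j-1})\ \ (2\le j\le J),\qquad G_{p'}=|h_J|.$$

**Step 3: The hypotheses of Lemma 3.4.** We have $G(0)=0$. The order $s_2,\dots,s_L,s_1,a,c,t,y,u,v,p,h,p'$ shows that $G$ is tame.

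Delete the variables $h_j$ from the weight matrix, and call the result $\mathcal W_0$. It does not depend on $J$, and it is block triangular in the order $p',s,a,t,c,y,u,v,p$. The block of $s$ has spectral radius $4^{1/L}\mu<\rho$. The blocks of $t$ and $y$ have row sums below $\rho$, those of $u$ and $v$ equal $\mu$, and the others vanish. Hence $d=(\rho I-\mathcal W_0)^{-1}e$ is positive and $\mathcal W_0d=\rho d-e$.

Extend $d$ by $d_{h_j}=(\mu/\rho)^j(d_p+d_u)$, and choose $J$ with $d_{h_J}\le1$. Then $|V||W|d\le\rho d$, and Lemma 3.4 produces the problem.

**Step 4: Proof of (II).** Let $y^{(0)}$ begin an infinite $F$-orbit in $U$. For $k\ge0$, take

$$s_j=h_j=u=(-1)^k,\quad p=p'=1,\quad v=0,\quad a=2Y\psi(e)\ge Y,\quad t=\hat t(k),\quad c=\hat c(k),$$

and let $y$ evolve as in (3.6). All tests hold, so $E=0$. By (3.2), this solves (3.3) with parameter $\lambda_0$. Its image under $\iota$ does not converge, because one entry is a positive multiple of $1+s_2$.

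**Step 5: Proof of (I).** By Lemma 3.4(c), it suffices to show that a nonzero trajectory over $[1,\bar\lambda]$ forces immortality. By (3.2), the box

$$\mathcal B=\{s:\ |s_1|\le\tfrac12,\ \ |s_j|\le\tfrac12g^{j-L-1}\ (2\le j\le L)\}$$

is forward invariant, whatever the values of $p'$.

Suppose first that $s^{(k)}\in\mathcal B$ for all $k$. Then $G_{s_2}\equiv0$, and (3.4) gives successively $s_2,\dots,s_L,s_1,a\equiv0$. The Lipschitz bound on $\zeta$ and (3.4) give $t\equiv0$. Then $c,y,u,v,p,h,p'$ vanish in turn, and the trajectory is zero.

On a nonzero trajectory, therefore, $s^{(k)}\notin\mathcal B$ at some time, and hence at all earlier times. A limit of shifts toward $-\infty$ satisfies $\|s^{(k)}\|_\infty\ge\epsilon$ for all $k$. Call such a trajectory *live*. Limits of its shifts are again live. Applying (3.4) with $\xi=2Y$ shows that $a^{(k)}\ge Y$ on every live trajectory. We also have

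$$\limsup_{k\to\infty}\,(|u^{(k)}|-|v^{(k)}|)^+>0. \tag{3.8}$$

Otherwise a live limit of shifts would have $G_p\equiv0$, and (3.4) would give $p,h,p',s\equiv0$.

Fix a live trajectory and put

$$\Theta_k(\xi)=(\lambda^{(k)}-1)\xi+\lambda^{(k)}\mu\,m(a^{(k)},\xi).$$

Since $\lambda^{(k)}\ge1$, this function is odd, nondecreasing, and positive for $\xi>0$. The recursion gives

$$u^{(k+1)}=-\Theta_k(u^{(k)}),\qquad v^{(k+1)}=-\Theta_k(v^{(k)})-\lambda^{(k)}E^{(k)}.$$

Thus $u$ vanishes either always or never, and by (3.8) it never vanishes. Let $\kappa_k=v^{(k)}/u^{(k)}$. By (3.7) and monotonicity, $\kappa_k\ge1$ implies $\kappa_{k+1}\ge1$. For $|\kappa|<1$ and $a\ge1$, (3.7) gives

$$|m(a,\kappa u)-\kappa\,m(a,u)|\le(|u|-a)^+\le\Delta(u)\le|E|.$$

Consequently, whenever $|\kappa_k|<1$,

$$\kappa_{k+1}-\kappa_k\ge\frac{\lambda^{(k)}(1-\mu)\,|E^{(k)}|}{\Theta_k(|u^{(k)}|)}. \tag{3.9}$$

It follows that $\sigma(\kappa_k)$ is nondecreasing and has a limit $\kappa$. The expression in (3.8) equals $|u^{(k)}|(1-|\sigma(\kappa_k)|)$. Hence $|\kappa|<1$, and $|u^{(k)}|$ stays away from zero along a sequence of times tending to infinity.

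A limit of shifts along these times is a live trajectory on which $u$ never vanishes and $v/u\equiv\kappa$. On it, (3.9) gives $E\equiv0$. By (3.7), $|u|\equiv1$, so all tests hold at all times. Furthermore, $\Theta_k(1)=1$, which means $\lambda^{(k)}\equiv\lambda_0$.

After a shift, $t^{(k)}=\hat t(k)$ for all $k\in\mathbb Z$. Boundedness then forces $c^{(k)}=\hat c(k)$. The tests give $y^{(jT)}\in U$ for every $j$, and (3.6) shows that these points form an $F$-orbit. By Lemma 3.6, the machine is immortal. □

**Corollary 3.8.** *Let $\rho\in(0,1)$ be rational, and let $\lambda^*$ denote either $\lambda_c^*$ or $\lambda_v^*$. An algorithm that returns, for every problem in $\mathcal C_\rho$, a rational $\tau$ with*

$$\tau\le\lambda^*\le\Gamma\tau$$

*exists if and only if $\Gamma\ge1+\rho$.*

*Proof.* By (2.2), $\tau=2/(1+\rho)$ achieves $\Gamma=1+\rho$. If $\Gamma<1+\rho$, choose the numbers in (3.1) with $\bar\lambda>\Gamma\lambda_0$. On the problem of Theorem 3.7, the algorithm would return $\tau>\lambda_0$ exactly when the machine is mortal. This contradicts Lemma 3.3. □

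**Remark 3.9.** The scope of these results is as follows.

- The thresholds refer to a given $q$, and the order $n$ is unrestricted.
- The matrices are not required to be symmetric or $M$-matrices. Better bounds for structured classes, such as the test problems of [1], are not excluded.
- The failure in Theorem 3.7(II) is fragile. Step 5 shows that every constant parameter in $[1,\bar\lambda]$ other than $\lambda_0$ gives convergence. The next section obtains a stable failure, with NP-hardness in place of undecidability.

## 4. Selection of relaxation parameters

Consider systems of equations $\xi_i\xi_j\xi_l=\pm1$ in unknowns $\xi_i\in\{-1,1\}$, with three distinct unknowns in each equation.

**Lemma 4.10** ([19]). *For every fixed $0<\delta<1/4$, it is NP-hard to distinguish systems in which some assignment satisfies a fraction at least $1-\delta$ of the equations from systems in which none satisfies more than a fraction $1/2+\delta$.*

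**Theorem 4.11.** *Fix rational numbers satisfying (3.1). For problems in $\mathcal C_\rho$, it is NP-hard to distinguish the following cases.*

*(I) Method 2.1 converges from every initial vector whenever $\inf_k\lambda^{(k)}>0$ and $\sup_k\lambda^{(k)}\le\bar\lambda$.*

*(II) For every constant $\lambda\in(\lambda_0,\bar\lambda]$, Method 2.1 has a nonconstant 2-cycle that attracts an open set of initial vectors.*

*Proof.* Apply Lemma 4.10 with $\delta=1/(12g^4)$ to systems in $\nu$ unknowns. Let $\Pi(\xi)$ be the average, over all equations, of the left side times the right side. This polynomial is multilinear and homogeneous of degree three.

In the nearly satisfiable case, $\Pi(\xi)\ge1-2\delta$ for some sign vector $\xi$. In the other case, $\Pi\le2\delta$ at every sign vector. Oddness and multilinearity then give $|\Pi|\le2\delta g^3$ on $[-g,g]^\nu$.

Expand each monomial by

$$24\,\xi_i\xi_j\xi_l=\sum_{\varsigma,\varsigma'=\pm1}\varsigma\varsigma'\,(\xi_i+\varsigma\xi_j+\varsigma'\xi_l)^3.$$

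Replace the cube by a fixed odd profile that approximates it within $\delta$ on $[-3g,3g]$. This gives a bounded odd network $\tilde\Pi$ with $|\tilde\Pi-\Pi|\le\delta$ on $[-g,g]^\nu$. Because $\Pi$ is an average, the weights of $\tilde\Pi$ sum to at most a constant $C$ independent of the system.

Let $\chi$ be the even profile that equals 0 on $[0,\frac14]$, equals 1 on $[\frac12,\infty)$, and is linear in between. Its weight is 8. With $s_1,\dots,s_L\in\mathbb R^\nu$ and scalars $u,p$, define

$$G_{s_1}=-\mu\,m(p,s_L),\qquad G_{s_j}=-\mu\,\sigma(s_{j-1})\ \ (2\le j\le L),\qquad G_u=\tilde\Pi(s_L),\qquad G_p=\chi(u).$$

This network is tame and vanishes at zero. Assign $d_j=(\mu/\rho)^{j-1}$ to every entry of $s_j$, and put $d_u=Cd_L/\rho$ and $d_p=8d_u/\rho$. The weight condition of Lemma 3.4 reduces to $\mu(d_p+d_L)\le\rho$. It holds for some $L\ge2$ independent of the system. We thus obtain a problem in $\mathcal C_\rho$ in polynomial time.

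Suppose that no assignment satisfies more than a fraction $1/2+\delta$. On any trajectory, (3.4) gives $\|s_L\|_\infty\le g$, and then

$$|u|\le g(2\delta g^3+\delta)\le\tfrac14.$$

Hence $p\equiv0$, and then $s_1,\dots,s_L,u\equiv0$. Lemma 3.4(c) gives (I).

Suppose instead that $\Pi(\xi)\ge1-2\delta$ for a sign vector $\xi$. For $\lambda\in(\lambda_0,\bar\lambda]$, put $g_\lambda=\lambda/(2-\lambda)$, so that $1<\mu g_\lambda\le g$. We have $\tilde\Pi(\mu g_\lambda\xi)\ge1-3\delta\ge\frac34$. Direct substitution shows that

$$s_j^{(k)}=(-1)^k\mu g_\lambda\xi,\qquad u^{(k)}=(-1)^{k+1}g_\lambda\tilde\Pi(\mu g_\lambda\xi),\qquad p^{(k)}=1$$

solves (3.3).

Near each point of this cycle, $G_p$ and $G_{s_2},\dots,G_{s_L}$ are constant, $G_{s_1}$ depends only on $p$, and $G_u$ depends only on $s_L$. Small deviations therefore obey a triangular Lipschitz recursion with diagonal factor $1-\lambda$. They stay small and tend to zero, also under a sufficiently small, geometrically decaying defect. Lemma 3.4(a) and (b) now give (II). □

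For a constant parameter $\lambda\in(0,2)$, define the asymptotic convergence rate

$$\mathcal R(\lambda)=-\ln\ \sup_{x^{(1)}}\ \limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}.$$

**Corollary 4.12.** *Let $0<\varepsilon<1/2$. For every rational $\rho<1$ sufficiently close to 1, it is NP-hard to find, for a problem in $\mathcal C_\rho$, a parameter $\hat\lambda\in(0,2)$ with*

$$\mathcal R(\hat\lambda)\ge\big(\tfrac12+\varepsilon\big)\sup_{0<\lambda<2}\mathcal R(\lambda).$$

*Proof.* Put $\eta=1-\rho$, $\lambda_0=1/\rho$ and $\bar\lambda=2-\eta$. These satisfy (3.1) for small $\eta$. Add to the network of Theorem 4.11 an independent variable $v$ with $G_v=\rho\,\sigma(v)$. Its relaxed map has slopes $1-\lambda$ and $1-\lambda\eta$, so it is a contraction and both cases of the theorem persist.

In case (II), $\mathcal R\le0$ on $(\lambda_0,\bar\lambda]$, whereas $\mathcal R(1)\ge-\ln\rho>0$. Thus $\hat\lambda\notin(\lambda_0,\bar\lambda]$.

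In case (I), small perturbations of $v$ alone and of $u$ alone decay with factors $1-\lambda\eta$ and $|1-\lambda|$, respectively. Hence $\mathcal R(\lambda)\le\eta+O(\eta^2)$ for $\lambda\notin(\lambda_0,\bar\lambda]$.

Now take $\lambda=2-4\eta$, so that $\theta=1-2\eta$ in Lemma 3.4(b). Since $w^{(k)}\to0$, eventually $\chi(u^{(k)})=0$. Then $p,s_1,\dots,s_L,u$ successively decay with asymptotic factor at most $\theta$, and $v$ with factor at most $1-\lambda\eta$. So $\mathcal R(2-4\eta)\ge2\eta-O(\eta^2)$. For small $\eta$, this forces $\hat\lambda\in(\lambda_0,\bar\lambda]$. The value of $\hat\lambda$ therefore distinguishes the two cases. □

## 5. Conclusions

On the class $\mathcal C_\rho$, the bound of Tian, Liu, Zheng and Lu can underestimate the convergence threshold by a factor arbitrarily close to $1+\rho$, yet no algorithm has a smaller worst-case factor. The same gap is NP-hard to detect when failure is stable. For $\rho$ near 1, selecting a constant parameter with a fraction $1/2+\varepsilon$ of the optimal rate is NP-hard as well. A computable relaxation range with a better worst-case guarantee must therefore use assumptions beyond those of [1, Theorem 3.8]. We have not determined whether symmetry, an $M$-matrix sign pattern, or a threshold required to hold for all $q$ permits a smaller factor.

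## References

1. L. Tian, S. Liu, H. Zheng, X. Lu, A relaxation-type accelerating iteration method for large sparse horizontal nonlinear complementarity problems, *Electron. Res. Arch.*, **33** (2025), 7442–7462.
2. Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
3. F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, *Numer. Algorithms*, **83** (2020), 201–219.
4. F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for a class of horizontal nonlinear complementarity problems, *Numer. Algorithms*, **87** (2021), 667–687.
5. H. Zheng, W. Li, S. Vong, A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems, *Numer. Algorithms*, **74** (2017), 137–152.
6. Z. G. Huang, J. J. Cui, The relaxation modulus-based matrix splitting iteration method for horizontal linear complementarity problems, *Bull. Iran. Math. Soc.*, **48** (2022), 3285–3319.
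7. D. Wang, J. Li, General double-relaxation two-sweep modulus-based matrix splitting iteration methods for horizontal linear complementarity problem, *Numer. Algorithms*, **98** (2025), 1965–1983.
8. B. Kumar, A. K. S. Sengar, Deepmala, Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review, arXiv:2611.23948.
9. A. K. S. Sengar, B. Kumar, Deepmala, Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method, arXiv:2609.11949.
10. D. Chazan, W. Miranker, Chaotic relaxation, *Linear Algebra Appl.*, **2** (1969), 199–222.
11. V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *J. Comput. Syst. Sci.*, **62** (2001), 442–462.
12. V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis, Deciding stability and mortality of piecewise affine dynamical systems, *Theor. Comput. Sci.*, **255** (2001), 687–696.
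13. M. Korda, Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity, arXiv:2102.02273.
14. V. Froese, M. Grillo, C. Hertrich, M. Stargalla, Parameterized hardness of zonotope containment and neural network verification, arXiv:2509.22849.
15. P. K. Hooper, The undecidability of the Turing machine immortality problem, *J. Symb. Log.*, **31** (1966), 219–234.
16. C. Moore, Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.*, **64** (1990), 2354–2357.
17. C. H. Bennett, Logical reversibility of computation, *IBM J. Res. Dev.*, **17** (1973), 525–532.
18. M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theor. Comput. Sci.*, **138** (1995), 67–100.
19. J. Håstad, Some optimal inapproximability results, *J. ACM*, **48** (2001), 798–859.
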